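# Conditional kernel density estimation when the incomplete data mechanism is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much is lost in density estimation when the mechanism that makes the data incomplete is ignorable, but otherwise arbitrary and unknown. The density lies in a known compact convex class, bounded away from zero and infinity, with sup-norm entropy $O(\epsilon^{-\alpha})$, $\alpha\ne2$. The target is its value at a point, or any continuous linear functional. We construct an estimator from conditional kernels that does not use the mechanism. For every mechanism and every $n$, its maximal mean squared error is at most a constant times the minimax risk of a statistician who knows the mechanism and has $n^{\min(1,2/\alpha)}$ observations. For Hölder classes with $\alpha>2$, this exponent cannot be increased in the worst case over mechanisms. If $\alpha<2$ and the mechanism is fixed and identifies the density, the constant is asymptotically at most $1.25$. The estimator then also has a normal approximation, with an observable variance and bias bound, that involves no choice of kernel or bandwidth.

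**Keywords and phrases:** Coarsening at random, conditional kernel, density estimate, incomplete data model, minimax risk.

## 1. Introduction

For complete data, the kernel method of Rosenblatt [1] and Parzen [2] gives one recipe for estimating a density, supported by one theory. When observations are censored, partly missing or measured with error, the best rate and the best kernel depend on the mechanism that produced them. That mechanism is often unknown.

The literature has therefore proceeded model by model. Kernel estimators were studied for right censoring in [3], double censoring in [4], multiplicative censoring in [5], current status data in [6] and deconvolution in [7]. For data missing at random, [8] and [9] recently obtained global density rates that are optimal up to logarithms, under a positivity condition on the mechanism.

Yan, Qu, Li and Yuan [10] sought one method for general incomplete data models, which would not need the censoring distribution and whose limit would not depend on a subjective kernel. They averaged the conditional expectation of a kernel given the observed data, computed under the nonparametric maximum likelihood estimator (NPMLE). By self-consistency, this average equals the kernel smoothed NPMLE. For current status data and the optimal bandwidth, it therefore has rate $n^{2/7}$ and a variance that depends on the kernel [6]. The faster, kernel-free limits stated in [10] rest on an unverified tightness assumption and disagree with that result. We do not use them, but we pursue their aim.

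Two lines of work bear on this aim. In a known convex model, the minimax risk for a linear functional is governed by a modulus of continuity [11, 12]. In Gaussian models, affine estimators come within a factor $1.25$ of that risk [13]. In regression, an unknown design distribution can be handled by conditioning on the recorded covariates [14]. Hirshberg and Wager [15] obtained efficiency in this setting for root-$n$ functionals over Donsker classes. Mou et al. [16] obtained optimality up to a constant over reproducing kernel balls, without overlap conditions. These are the closest positive results known to us. They use an observed ancillary design, which right censoring, double censoring and general coarsening at random [17] do not provide.

In the other direction, Robins and Ritov [18] showed that ignoring an ignorable mechanism can be very costly without smoothness. Lower bounds for a missing mean under smoothness assumptions are given in [19].

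Here we bound the cost for all ignorable mechanisms at once. Take, for example, the density at a point, in a known Hölder ball of order $\beta$ on $[0,1]^d$ whose members are bounded away from zero.

* If $\beta>d/2$, not knowing the mechanism costs at most a constant factor in maximal mean squared error. For a fixed mechanism that identifies the density, the factor is asymptotically at most $1.25$.
* If $\beta<d/2$, then $n$ observations with an unknown mechanism are worth at least $n^{2\beta/d}$ with a known one, up to a constant. No larger exponent is valid for all mechanisms.

The upper bounds require no smoothness or positivity of the mechanism, and no complete observations.

Section 2 gives the estimator and its properties. Section 3 treats particular models, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. The proposed method

### 2.1. General incomplete data models

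Let $X$ have density $f$ with respect to a known probability measure $\mu$ on a standard Borel space. We observe $Y$, generated from $X$ by a Markov kernel. Let $L=L_Y$ be the conditional distribution of $X$ given $Y$ when $X\sim\mu$, and write $L(v)=\int v\,dL$. The conditional kernel of [10], computed under a density $g$, is
$$\mathbb E_g[k(X)\mid Y]=L(kg)/L(g).$$

The mechanism is *ignorable* if $L$ can be computed from $Y$ without further knowledge of it. This is our only general assumption on the mechanism. It covers the following cases.

* Under coarsening at random, an observed set $A$ of positive measure gives $L=\mu(\cdot\mid A)$, and an exact observation $x$ gives $L=\delta_x$.
* If coordinates are missing at random, $L$ is $\mu$ conditioned on the observed coordinates.
* In the convolution model with known error density $e$, $L(dx)\propto e(Y-x)\mu(dx)$.
* A multiplicatively censored value $T$ gives $L(dx)\propto x^{-1}1_{[x>T]}\mu(dx)$.

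Since $L$ is sufficient, we regard $L_1,\dots,L_n$ as the data. A *mechanism* is then any distribution $Q$ of a random probability measure with $\int L\,Q(dL)=\mu$. The observations are i.i.d. with law
$$P_f(dL)=L(f)\,Q(dL).$$
We write $Q\phi=\int\phi\,dQ$, and similarly for other measures.

The target is $\kappa(f)$, the main example being $\kappa(f)=f(x_0)$. We use the following conditions.

(C1). $f\in\mathcal F$, a known convex set of densities that is compact in the supremum norm. For some $a_0\in(0,1)$, every $g\in\mathcal F$ satisfies $a_0\le g\le1/a_0$.

(C2). For some $A_0$ and some positive $\alpha\ne2$, and for all $\epsilon>0$, $\mathcal F$ is covered by at most $\exp(A_0\epsilon^{-\alpha})$ sup-norm balls of radius $\epsilon$.

(C3). $\kappa$ is linear on the span of $\mathcal F$, and is continuous and nonconstant on $\mathcal F$.

(C4). $Q$ does not depend on $n$, and $g\mapsto P_g$ is one-to-one on $\mathcal F$.

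Conditions (C1) and (C2) hold for Lebesgue measure on $[0,1]^d$ and the Hölder class
$$\mathcal F_\beta=\Big\{g:\ \int g=1,\ g\ge a_0,\ \|g\|_{C^\beta}\le1/a_0\Big\},$$
with $\alpha=d/\beta$ [20, Theorem 2.7.1]. If $\beta=d/2$, any $\alpha>2$ may be used.

Our benchmark is the minimax risk with $m$ observations and $Q$ known,
$$R_m(Q)=\inf_{T}\sup_{f\in\mathcal F}\mathbb E_{f,Q}\{T(L_1,\dots,L_m)-\kappa(f)\}^2 .$$
We also put
$$\omega_m=\sup\{\kappa(v):v\in\mathcal F-\mathcal F,\ QL(v)^2\le1/m\},\qquad n_*=\lceil n^{\min(1,2/\alpha)}\rceil .$$

### 2.2. The estimator

If $\int u\,d\mu=0$, the conditional kernel $L(u)/L(g)=\mathbb E_g[u(X)/g(X)\mid Y]$ satisfies, for every $Q$,
$$P_f\frac{L(u)}{L(f)}=0,\qquad \frac{L(u)}{L(g)}-\frac{L(u)}{L(f)}=\frac{L(u)L(f-g)}{L(g)L(f)}. \tag{2.1}$$
We would like to choose $u$ so that the sample average of the last expression is $\kappa(f-g)$. There are two obstacles. First, $u$ must be independent of the data on which it is evaluated, so we pass the unmatched part of $\kappa$ to a fresh batch, repeatedly. Second, the denominator involves $f$, so we carry out the construction for every pair of candidate densities.

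**Step 1: localization.** If $\alpha>2$, let $\mathcal G=\mathcal F$, choose any $g_0\in\mathcal F$, and put $r=\eta=\gamma=1$.

If $\alpha<2$, let $\mathbb P_0$ be the empirical measure of the first $\lceil\sqrt n\rceil$ observations, called the pilot sample. Let $g_0$ maximize $\mathbb P_0\log L(g)$ over $\mathcal F$. With $\nu=1-\alpha/2$, put
$$\mathcal G=\{g\in\mathcal F:\mathbb P_0\log L(g)\ge\mathbb P_0\log L(g_0)-n^{-1/8}\},$$
$$r=\max(a_0\operatorname{diam}\mathcal G,\,1/n),\qquad \eta=r^{\nu/2},\qquad\gamma=\eta^\nu .$$

In both cases $\mathcal G$ is convex and compact, $r\le\eta\le\gamma\le1$, and $\gamma\ge n^{-1/2}$. Let $\mathcal V=(\mathcal G-\mathcal G)/2$ and let $S$ be its linear span. Define the norm $|v|=\min\{c\ge0:v\in c\mathcal V\}$ on $S$.

**Step 2: batches and nets.** Put $J=\lceil\frac12\log_2n_*\rceil$ and, for $1\le j\le J$,
$$q_j=\min(j,J+1-j),\quad n_j=\Big\lfloor\frac{\gamma n}{20q_j^2}\Big\rfloor,\quad\lambda=\frac{1+C_0\eta^2}{n_*},\quad\lambda_j=q_j^2\lambda .$$
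The constant $C_0$ depends only on $(a_0,A_0,\alpha)$ and is fixed in Lemma 4.

Divide the unused observations into a training batch and an evaluation batch for each $j$, with empirical measures $\tilde{\mathbb P}_j$ and $\mathbb P_j$. Both have size $n_j$, except that the first evaluation batch receives all $N$ observations left over. For $\theta=(g,h)\in\mathcal G^2$, define
$$\tilde I_j^\theta(u,v)=\tilde{\mathbb P}_j\frac{L(u)L(v)}{L(g)L(h)},\qquad \hat I_j^\theta(u,v)=\mathbb P_j\frac{L(u)L(v)}{L(g)L(h)} .$$
For such forms, a single argument $u$ stands for $(u,u)$.

Let $\mathcal G_1=\{g_0\}$. For $j\ge2$, let $\mathcal G_j$ be a maximal $2^{-j}\eta$-separated subset of $\mathcal G$. Write $\theta_j$ for the pair obtained by replacing $g$ and $h$ by their nearest points in $\mathcal G_j$.

**Step 3: kernels.** For each $\theta$, define successively for $j=1,\dots,J$
$$\begin{aligned}
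\kappa_j&=\kappa-\sum_{i<j}\{\hat I_i^{\theta_j}(u_i,\cdot)+\xi_i\},\\
u_j&\in\arg\max_{u\in S}\{2\kappa_j(u)-\tilde I_j^{\theta_j}(u)-\lambda_j|u|^2\},\\
\xi_j&=\kappa_j-\tilde I_j^{\theta_j}(u_j,\cdot).
\end{aligned}\tag{2.2}$$
A maximizer exists because $\mathcal V$ is compact. All ties are resolved by fixed measurable rules. Thus $u_j=u_j^{g,h}$ depends on $\theta$ only through $\theta_1,\dots,\theta_j$, and is symmetric in $g$ and $h$. Neither $u_1$ nor $\xi_1$ depends on $\theta$.

**Step 4: max–min.** Write "mid" for the midpoint of an interval, and put
$$\Gamma(g,h)=\kappa(g)+\operatorname{mid}\xi_1(\mathcal G-g)+\sum_{j=1}^J\mathbb P_j\frac{L(u_j^{g,h})}{L(g)},\qquad
\tilde\kappa_n=\sup_{g\in\mathcal G}\inf_{h\in\mathcal G}\Gamma(g,h). \tag{2.3}$$
Let $D$ be the length of the interval $\kappa(\mathcal F)$. The estimator $\hat\kappa_n$ is $\tilde\kappa_n$ truncated to $\kappa(\mathcal F)+[-D,D]$. For $n$ below a constant depending only on $(a_0,A_0,\alpha)$, we use any fixed point of $\kappa(\mathcal F)$ instead.

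**Remark 1.** For $j=1$, (2.2) is the program underlying minimax affine and balancing estimators [13, 15]. The later rounds play a role similar to higher order bias corrections [21]. The use of all pairs is in the spirit of estimation by testing [22].

### 2.3. Risk bounds

**Theorem 1.** *Assume (C1)–(C3).*

*(i). There are constants $C,C'$, depending only on $(a_0,A_0,\alpha)$, such that for every $n$ and every mechanism $Q$,*
$$\sup_{f\in\mathcal F}\mathbb E_{f,Q}\{\hat\kappa_n-\kappa(f)\}^2\le C\omega_{n_*}^2\le C'R_{n_*}(Q).$$

*(ii). If also $\alpha<2$ and (C4) holds, then*
$$\limsup_{n\to\infty}\ \frac{\sup_{f\in\mathcal F}\mathbb E_{f,Q}\{\hat\kappa_n-\kappa(f)\}^2}{R_n(Q)}\le1.25 .$$

The next theorem shows that the exponent in $n_*$ cannot be increased, for any estimator.

**Theorem 2.** *Let $\mathcal F=\mathcal F_\beta$ with $0<\beta<d/2$, and let $\kappa(f)=f(x_0)$ with $x_0\in(0,1)^d$. For every $\delta>0$ there are finite families $\mathcal Q_n$ of coarsening at random mechanisms such that, with $m=\lceil n^{2\beta/d+\delta}\rceil$,*
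$$\max_{Q\in\mathcal Q_n}R_m(Q)\to0,$$
*whereas*
$$\liminf_{n\to\infty}\ \inf_T\max_{Q\in\mathcal Q_n}\sup_{f\in\mathcal F}\mathbb E_{f,Q}\{T(L_1,\dots,L_n)-f(x_0)\}^2>0 .$$

**Remark 2.** (1) In Theorem 1 (i), $Q$ may depend on $n$ and need not identify $f$. Inspection times on a grid and vanishing proportions of exact observations are allowed.

(2) For $\alpha<2$, Theorem 1 (i) also gives $R_n(Q)\asymp\omega_n^2$, uniformly in $Q$.

(3) Theorem 2 concerns the worst case. For a particular family of mechanisms the cost may be smaller.

### 2.4. Asymptotic distribution

Let $I(v)=P_f\{L(v)/L(f)\}^2$ be the Fisher information in direction $v$. Define the statistics
$$\hat\sigma_n^2=\tilde I_1^{\theta_1}(u_1)/N,\qquad\hat b_n=\lambda|u_1| .$$
Call $f$ *interior* if $f+c(\mathcal F-\mathcal F)\subset\mathcal F$ for some $c>0$.

**Theorem 3.** *Assume (C1)–(C4) with $\alpha<2$.*

*(i). Uniformly in $f\in\mathcal F$, on a possibly enlarged probability space,*
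$$\hat\kappa_n-\kappa(f)=\hat\sigma_nZ_n+B_n+o_p(\hat\sigma_n+\hat b_n),$$
*where $Z_n\xrightarrow{D}N(0,1)$, $|B_n|\le\hat b_n$, and $\hat\sigma_n^2+\hat b_n^2\le\{1.25+o_p(1)\}R_n(Q)$.*

*(ii). If $f$ is fixed and interior, and $\lim_{A\to\infty}\limsup_n\omega_{An}/\omega_n=0$, then $\hat b_n=O_p(\hat\sigma_n)$ and*
$$\{\hat\kappa_n-\kappa(f)-B_n\}/\hat\sigma_n\xrightarrow{D}N(0,1).$$

*(iii). Suppose $f$ is fixed and $\sup_{v\ne0}\kappa(v)^2/I(v)<\infty$, where $v$ ranges over the span of $\mathcal F-\mathcal F$. Let $\psi$ be the element of the $L^2(P_f)$-closure of $\{L(v)/L(f)\}$ satisfying $\kappa(v)=P_f[\psi L(v)/L(f)]$ for all such $v$. Then*
$$\hat\kappa_n-\kappa(f)=\frac1n\sum_{i=1}^n\psi(L_i)+o_p(n^{-1/2}).$$

**Remark 3.** (1) Let $z_p$ be the upper $p$-quantile of $N(0,1)$. By (i), the interval $\hat\kappa_n\pm(z_{p/2}\hat\sigma_n+2\hat b_n)$ has asymptotic coverage at least $1-p$, uniformly over $\mathcal F$. Its length is $O_p(R_n(Q)^{1/2})$.

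(2) For interior $f$, the function $\psi$ in (iii) is the efficient influence function of the model with $Q$ known.

## 3. Some incomplete data models

Take $\mathcal F=\mathcal F_\beta$ with $\beta>d/2$, and $\kappa(f)=f(x_0)$ with $x_0\in(0,1)^d$.

**Corollary 1.** *The maximal mean squared error of $\hat\kappa_n$ and the minimax risk $R_n(Q)$ both have the following orders.*

*(a). Interval censoring type I. We observe $T$, independent of $X$, and $1_{[X_i\le T_i]}$ for each coordinate $i\le d$. If $T$ has a density bounded away from zero and infinity near $x_0$, the order is $n^{-2\beta/(2\beta+3d)}$.*

*(b). Interval censoring type II, with $d=1$. If the inspection times are independent of $X$ and have a density bounded away from zero and infinity on $\{0<u<v<1\}$, the order is $(n\log n)^{-2\beta/(2\beta+3)}$.*

*(c). Partly complete data. If the conditional probability of observing $X$ exactly is bounded away from zero for $X$ near $x_0$, the order is $n^{-2\beta/(2\beta+d)}$.*

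**Remark 4.** Subject to its condition, part (c) covers right, double and multiplicative censoring, multivariate right censoring, and nonmonotone missingness at random. The rate in (a) for $d=1$, $\beta=2$ is that of [6]. The logarithm in (b) parallels the one in [23] for the distribution function. The point of the corollary is that one estimator attains all these rates without being told which model holds. In each case the condition on $\omega_n$ in Theorem 3 (ii) is satisfied.

## 4. Discussion

For the classes in (C1) and (C2), conditional kernels give a single method for all ignorable mechanisms, provided that the kernel is learned from the data. Such a method can match the known-mechanism rate when $\alpha<2$. For Hölder classes with $\alpha>2$ it cannot always do so, and Theorems 1 and 2 identify the exponent of the loss.

The class $\mathcal F$ must be known and bounded away from zero. The nets make (2.3) expensive to evaluate, and we claim no efficient algorithm. We do not claim that $1.25$ is the best constant, and Theorem 2 leaves factors $n^{o(1)}$ undetermined. Adaptation to unknown smoothness and a practical version of the estimator are natural next problems.

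## Appendix

We first show that the empirical forms in (2.2) are close to their expectations. This makes the residual functionals $\kappa_j$ decay geometrically. The decay pays for the growing number of kernels in each round, and (2.1) then controls both the row and the column of $\Gamma$ indexed by $f$.

Until the proof of Theorem 2, $c$ and $C$ denote positive constants depending only on $(a_0,A_0,\alpha)$. Write $P=P_f$ and $\ell(v)=L(v)/L(f)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

**Lemma 1.** *We have $R_m(Q)\ge c\omega_m^2$, and $\omega_m\le\sqrt A\,\omega_{Am}$ for $A\ge1$. In particular, $D\le C\sqrt n\,\omega_n$.*

*Proof.* If $QL(f_1-f_0)^2\le1/m$, the Kullback–Leibler divergence between $P_{f_1}^m$ and $P_{f_0}^m$ is at most $1/a_0$. The two-point bound [24, Chapter 2] gives $R_m(Q)\ge e^{-1/a_0}\kappa(f_1-f_0)^2/8$. The second claim holds because $\mathcal F-\mathcal F$ is convex and contains zero. Finally, $D=\omega_{a_0^2}$. □

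Lemma 1 proves Theorem 1 (i) for bounded $n$. We may therefore assume that $n$ is large enough that
$$n_j\ge c\gamma n/q_j^2,\qquad N\ge n/2,\qquad n/N\le1+C\gamma .$$
Here we used $2\sum_jn_j\le\gamma n/3$ and $\gamma\ge n^{-1/2}$.

**Lemma 2.** *Let $\alpha<2$. We always have $\mathcal G-\mathcal G\supset a_0^2n^{-1/8}(\mathcal F-\mathcal F)$. There is an event $\Omega$, determined by the pilot sample and of probability at least $1-\exp(-cn^{1/4})$, on which*
$$\{g\in\mathcal F:QL(g-f)^2\le cn^{-1/8}\}\subset\mathcal G\subset\{g\in\mathcal F:QL(g-f)^2\le Cn^{-1/8}\}.$$
*Under (C4), $r\le\bar r_n$ on $\Omega$, for constants $\bar r_n\to0$ that do not depend on $f$.*

*Proof.* The map $g\mapsto\log L(g)$ is Lipschitz with constant $1/a_0$. Hence $\mathcal G$ contains $g_0+a_0^2n^{-1/8}(\mathcal F-g_0)$, which gives the first claim.

Let $\Omega$ be the event $\sup_{g\in\mathcal F}|(\mathbb P_0-P)\log L(g)|\le n^{-1/8}/4$. The entropy integral is finite, so this supremum has expectation at most $Cn^{-1/4}$. The bounded differences inequality gives the probability bound.

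On $\Omega$, the set $\mathcal G$ contains every $g$ with $\mathrm{KL}(P_f,P_g)\le n^{-1/8}/2$, and contains no $g$ with $\mathrm{KL}(P_f,P_g)>3n^{-1/8}/2$. By (C1), this divergence is comparable to $QL(g-f)^2$.

Under (C4), the continuous function $v\mapsto QL(v)^2$ vanishes on the compact set $\mathcal F-\mathcal F$ only at zero. This proves the last claim. □

If $\alpha>2$, let $\Omega$ be the whole sample space. In Lemmas 3–5 we condition on a pilot sample in $\Omega$, so that $\mathcal G$ is fixed and contains $f$. Put $q_{J+1}=1$, $\lambda_{J+1}=\lambda$, and
$$I^\theta(u,v)=P\frac{L(u)L(v)}{L(g)L(h)},\qquad[v]_j^2=I(v)+\lambda_j|v|^2,\qquad\varepsilon=\frac{\eta}{\sqrt{1+C_0\eta^2}} .$$
Note that $\varepsilon\le\min(\eta,C_0^{-1/2})$. Since $\operatorname{diam}\mathcal G\le\eta/a_0$, each of $I(v)$ and $I^\theta(v)$ is at most $1+C\eta$ times the other.

**Lemma 3.** *There are random variables $\zeta_j\ge0$, each determined by the two batches of round $j$, with $\|\zeta_j\|_{16}\le C\varepsilon$, such that for all $\theta\in\mathcal G^2$ and $u,v\in S$,*
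$$|(\hat I_j^\theta-I^\theta)(u,v)|+|(\tilde I_j^\theta-I^\theta)(u,v)|\le2\zeta_j[u]_j[v]_j, \tag{A.1}$$
$$[u]_j^2\le K_j\{\tilde I_j^\theta(u)+\lambda_j|u|^2\},\qquad K_j=(1+C\eta)(1+C\zeta_j)^4 . \tag{A.2}$$
*The constants do not depend on $C_0$.*

*Proof.* We use the self-bounding argument of Rudelson [25]. Let $\mathbb P$ be the empirical measure of either batch of round $j$, of size $m\ge n_j$. For $\Lambda\ge\lambda_j$, let $\Phi$ consist of the functions
$$\phi(L)=L(v)/\sqrt{L(g)L(h)},\qquad g,h\in\mathcal G,\quad I(v)+\Lambda|v|^2\le1 .$$
Put $\Delta(\Lambda)=\sup_\Phi|(\mathbb P-P)\phi^2|$ and $W^2=\sup_\Phi\mathbb P\phi^2$. Then $W^2\le C+\Delta(\Lambda)$.

The class $\sqrt\Lambda\,\Phi$ contains zero, is bounded by $Cr$, and lies in a Lipschitz image of $\mathcal G^4$. Its sup-norm entropy is therefore at most $C\epsilon^{-\alpha}$. Moreover,
$$\{\mathbb P(\phi_1^2-\phi_2^2)^2\}^{1/2}\le2W\|\phi_1-\phi_2\|_\infty .$$
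Symmetrization, followed by sub-Gaussian chaining given the data [20, Sections 2.2–2.3], yields
$$\|\Delta(\Lambda)\|_{16}\le C\Lambda^{-1/2}d_m\{1+\|\Delta(\Lambda)\|_{16}\}^{1/2},\qquad
d_m=\inf_{0\le\delta\le Cr}\Big\{\delta+m^{-1/2}\int_\delta^{Cr}\epsilon^{-\alpha/2}d\epsilon\Big\}.$$
If $\alpha<2$, then $d_m\le Cr^\nu m^{-1/2}$ and $r^\nu/\sqrt\gamma=\eta^{2-\nu/2}\le\eta$. If $\alpha>2$, then $d_m\le Cm^{-1/\alpha}$. In both cases
$$d_m\le Cq_j\eta/\sqrt{n_*}=C\varepsilon\sqrt{\lambda_j}.$$
Since $\Delta(\Lambda)$ is bounded, solving the preceding inequality gives $\|\Delta(\Lambda)\|_{16}\le C\varepsilon\sqrt{\lambda_j/\Lambda}$.

Define $\zeta_j$ as the sum, over the two batches, of $\sum_{l\ge0}2^{l/2}\Delta(4^l\lambda_j)$. Then $\|\zeta_j\|_{16}\le C\varepsilon$. The terms with $l=0$ and polarization give (A.1).

For (A.2), write $I(u)\le c_1I^\theta(u)$ with $c_1=1+C\eta$. For every $l\ge0$,
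$$I^\theta(u)\le\tilde I_j^\theta(u)+2^{-l/2}\zeta_j\{I(u)+4^l\lambda_j|u|^2\}.$$
Consequently,
$$(1-c_12^{-l/2}\zeta_j)[u]_j^2\le c_1(1+2^{3l/2}\zeta_j)\{\tilde I_j^\theta(u)+\lambda_j|u|^2\}.$$
Take the least $l$ with $c_12^{-l/2}\zeta_j\le1/2$. If $l=0$, the resulting factor is at most $c_1(1+\zeta_j)(1+2c_1\zeta_j)$. Otherwise $\zeta_j>1/(2c_1)$ and $2^{l/2}\le C\zeta_j$, so the factor is at most $C\zeta_j^4$. Both bounds imply (A.2). □

Put $\theta_{J+1}=\theta$, and define $\kappa_{J+1}$ by the first line of (2.2). Let
$$t_j=\sup_\theta\sup_{v\ne0}\frac{\kappa_j(v)}{[v]_j},\qquad s_j=\sup_\theta\,[u_j]_j .$$
Here $t_1$ is nonrandom. Each $t_j$ depends only on earlier rounds, and so is independent of $\zeta_j$.

Perturbing the maximizer in (2.2), first by scaling and then in direction $\pm v$, gives
$$\kappa_j(u_j)=\tilde I_j^{\theta_j}(u_j)+\lambda_j|u_j|^2,\qquad|\xi_j(v)|\le\lambda_j|u_j|\,|v| . \tag{A.3}$$

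**Lemma 4.** *We have $s_j\le K_jt_j$ for $j\le J$. If $C_0$ is large enough, then $\|t_j\|_2\le C\eta2^{-j}t_1$ for $2\le j\le J+1$.*

*Proof.* By (A.2) and (A.3), $[u_j]_j^2\le K_j\kappa_j(u_j)\le K_jt_j[u_j]_j$. This is the first claim.

The definitions in (2.2) give the identity
$$\kappa_{j+1}=(\tilde I_j^{\theta_j}-\hat I_j^{\theta_j})(u_j,\cdot)+\sum_{i\le j}(\hat I_i^{\theta_j}-\hat I_i^{\theta_{j+1}})(u_i,\cdot).$$
The components of $\theta_j$ and $\theta_{j+1}$ differ by at most $C\eta2^{-j}$. By Cauchy–Schwarz and (A.1), the $i$th summand evaluated at $v$ is therefore at most $C\eta2^{-j}(1+\zeta_i)s_i[v]_i$ in absolute value. Also $[v]_j\le2[v]_{j+1}$ and $[v]_i\le i[v]_{j+1}$. Hence
$$t_{j+1}\le4\zeta_jK_jt_j+C\eta2^{-j}\sum_{i\le j}i(1+\zeta_i)K_it_i .$$

Put $T_j=\|t_j\|_2$ and $U_j=\sum_{i\le j}iT_i$. Independence of $t_i$ and $\zeta_i$ gives
$$T_{j+1}\le C_1\varepsilon T_j+C\eta2^{-j}U_j,$$
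where $C_1$ does not depend on $C_0$. Fix $C_0=16C_1^2$, so that $C_1\varepsilon\le\min(1/4,C_1\eta)$. Iterating, and using that $U_j$ is nondecreasing and at least $t_1$, we get $T_{j+1}\le C\eta2^{-j}U_j$. Thus
$$U_{j+1}\le\{1+C(j+1)2^{-j}\}U_j .$$
The product of these factors converges, so $U_j\le Ct_1$. □

Define
$$\tau_m^2=\sup_{v\in S\setminus\{0\}}\frac{\kappa(v)^2}{mI(v)+|v|^2},\qquad\tau=\tau_{n_*}.$$
We have $\mathcal V\subset\mathcal F-\mathcal F$ and $I(v)\ge a_0QL(v)^2$. Lemma 1 and the definition of $\lambda$ therefore give
$$\tau_m\le C\omega_m,\qquad\tau^2\le\lambda t_1^2\le(1+C_0\eta^2)\tau^2 . \tag{A.4}$$

**Lemma 5.** *With $B_n=\operatorname{mid}\xi_1(\mathcal G-f)$,*
$$\tilde\kappa_n-\kappa(f)=\mathbb P_1\ell(u_1)+B_n+E_n,\qquad|B_n|\le\hat b_n,\qquad\|E_n\|_2\le C\sqrt\gamma\,\tau .$$
*Moreover, $\|\tilde\kappa_n-\kappa(f)\|_2\le(1+C\sqrt\gamma)\tau$.*

*Proof.* The interval $\xi_1(\mathcal G-f)$ contains zero, and by (A.3) its length is at most $2\hat b_n$. So $|B_n|\le\hat b_n$. By (2.3),
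$$\Gamma(f,h)=\kappa(f)+B_n+\mathbb P_1\ell(u_1)+\sum_{j=2}^J\mathbb P_j\ell(u_j^{f,h}).$$
By symmetry of the kernels and (2.1), with $\theta=(g,f)$,
$$\begin{aligned}
\Gamma(g,f)-\Gamma(f,g)&=-(\kappa-\xi_1)(f-g)+\sum_{j=1}^J\hat I_j^\theta(u_j,f-g)\\
&=-\kappa_{J+1}(f-g)-\sum_{j=2}^J\xi_j(f-g).
\end{aligned}$$
Since $f\in\mathcal G$,
$$\inf_h\Gamma(f,h)\le\tilde\kappa_n\le\sup_g\Gamma(g,f).$$
Also $|f-g|\le2$ and $[f-g]_{J+1}\le C$. With $M_j=\sup_h|\mathbb P_j\ell(u_j^{f,h})|$, it follows that
$$|E_n|\le Ct_{J+1}+2\sum_{j=2}^J\sqrt{\lambda_j}\,s_j+\sum_{j=2}^JM_j .$$
By Lemma 4 and $2^{-J}\le\sqrt\lambda$, the first two terms have $L^2$ norm at most $C\eta\sqrt\lambda\,t_1$.

To bound $M_j$, condition on the earlier rounds and on training batch $j$. The kernels $u_j^{f,h}$ are then fixed, and their number is at most
$$\prod_{i\le j}\#\mathcal G_i\le\exp\{C(\eta2^{-j})^{-\alpha}\}.$$
Each such $u$ satisfies $P\ell(u)=0$ by (2.1), and $\mathbb P_j\ell(u)^2\le(1+2\zeta_j)s_j^2$ by (A.1). Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give
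$$\mathbb EM_j^2\le\frac{C(\eta2^{-j})^{-\alpha}}{n_j}\,\mathbb E\{(1+\zeta_j)s_j^2\}\le\frac{C(\eta2^{-j})^{2-\alpha}}{n_j}\,t_1^2 .$$
Therefore
$$\sum_{j=2}^J\|M_j\|_2\le\frac{C\eta^{1-\alpha/2}t_1}{\sqrt{\gamma n}}\sum_{j=2}^Jq_j2^{-j(1-\alpha/2)} .$$
If $\alpha<2$, the last sum is bounded and $\eta^{1-\alpha/2}=\gamma$. If $\alpha>2$, then $\eta=\gamma=1$, and $q_j\le J+1-j$ bounds the sum by $C2^{J(\alpha/2-1)}\le C\sqrt{n/n_*}$. In both cases the right side is at most $C\sqrt{\gamma\lambda}\,t_1$. With (A.4), this proves the bound on $E_n$.

Finally, $u_1$ and $B_n$ are independent of the first evaluation batch. Hence
$$\mathbb E\{\mathbb P_1\ell(u_1)+B_n\}^2\le\mathbb E\{I(u_1)/N+\lambda^2|u_1|^2\}\le(1+C\gamma)\lambda t_1^2\,\mathbb EK_1^2 .$$
Since $\mathbb EK_1^2\le1+C\eta$, the last claim follows from (A.4). □

**Proof of Theorem 1.** (i). Truncation does not increase the error, and $|\hat\kappa_n-\kappa(f)|\le2D$. By Lemmas 1 and 2, $\Omega^c$ contributes at most $Cn\exp(-cn^{1/4})\omega_n^2$ to the risk. On $\Omega$, Lemma 5 and (A.4) bound the conditional risk by $C\omega_{n_*}^2$. Lemma 1 completes the proof.

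(ii). Now $n_*=n$, and $\gamma\to0$ uniformly on $\Omega$. The contribution of $\Omega^c$ is $o(R_n(Q))$. By Lemma 5, it suffices to show that
$$\tau^2\le\{1.25+o(1)\}R_n(Q), \tag{A.5}$$
uniformly over $f$ and over pilot samples in $\Omega$. We use a one-dimensional subfamily, as in [13].

Take any sequence of such densities and pilot samples, and any $v_n\in S$ with $|v_n|=1$. There is $\bar f_n$ such that $\bar f_n+\vartheta v_n\in\mathcal G$ for $|\vartheta|\le1$. Let $\rho_n$ be the minimax risk for $\vartheta$ in this subfamily, so that $R_n(Q)\ge\kappa(v_n)^2\rho_n$. Put
$$\iota_n^2=nQ\{L(v_n)^2/L(\bar f_n)\}=\{1+o(1)\}nI(v_n).$$
Then (A.5) follows if $\liminf(1+\iota_n^2)\rho_n\ge0.8$. Passing to a subsequence, assume that $\iota_n\to\iota\in[0,\infty]$.

If $\iota=0$, the total variation distance between the sample laws at $\vartheta=\pm1$ tends to zero. Hence $\rho_n\to1$.

If $\iota>0$, fix $0<a<\iota$ and use the parameter $x=\iota_n\vartheta\in[-a,a]$. The likelihood ratio against $x=0$ is $\prod_i(1+xe_i)$, where $e_i=L_i(v_n)/\{\iota_nL_i(\bar f_n)\}$. Under $x=0$ the $e_i$ are centered and their variances sum to one. They tend to zero uniformly, because $\|v_n\|_\infty\le C\bar r_n$. The experiments therefore converge to $\{N(x,1):|x|\le a\}$.

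The minimax risk in this limit experiment is at least $0.8a^2/(1+a^2)$ [26]. By the asymptotic minimax theorem [27, Chapter 7], $\liminf\iota_n^2\rho_n$ is at least this number. Letting $a\uparrow\iota$ proves (A.5). □

**Proof of Theorem 3.** Work on $\Omega$, where $r$, $\gamma$ and $\|\zeta_1\|_{16}$ tend to zero uniformly. By (A.1), $\tilde I_1^{\theta_1}(v)+\lambda|v|^2=\{1+o_p(1)\}[v]_1^2$, uniformly in $v$. The maximal value in (2.2) is
$$\kappa(u_1)=\sup_{v\ne0}\frac{\kappa(v)^2}{\tilde I_1^{\theta_1}(v)+\lambda|v|^2}.$$
Write $\sim$ when a ratio tends to one in probability, and put $\sigma^2=I(u_1)/N$. From (A.3) and (A.4),
$$\kappa(u_1)\sim[u_1]_1^2\sim t_1^2\sim n\tau^2,\qquad\sigma^2+\hat b_n^2\sim\tau^2,\qquad\hat\sigma_n-\sigma=o_p(\tau). \tag{A.6}$$
Under (C3) and (C4), $\tau\le C\omega_n\to0$. So truncation is inactive with probability tending to one.

(i). Given the pilot sample and the first training batch, $\mathbb P_1\ell(u_1)$ is an average of $N$ centered i.i.d. variables. They are bounded by $Cr|u_1|\le Crn\hat b_n$.

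If $\sigma>\sqrt r\,\hat b_n$, put $Z_n=\mathbb P_1\ell(u_1)/\sigma$. By the Berry–Esseen theorem, its conditional distribution function is within $C\sqrt r$ of the standard normal one. Otherwise let $Z_n$ be an independent standard normal variable. In that case both $\sigma Z_n$ and $\mathbb P_1\ell(u_1)$ are $o_p(\tau)$. Lemma 5, (A.5) and (A.6) now give (i).

(ii). Let $v$ attain $\omega_n$. Since $f$ is interior, Lemma 2 gives $f+c_fv\in\mathcal G$ for some fixed $c_f>0$ and all large $n$. Thus $|v|\le2/c_f$ and $nI(v)\le1/a_0$, so $\tau/\omega_n$ is bounded away from zero.

By (A.4) and the hypothesis, there is $A$ with $\tau_{An}^2\le\tau^2/3$ for large $n$. Then
$$\kappa(u_1)^2\le\tau_{An}^2\{AnI(u_1)+|u_1|^2\}\le\tfrac13n^2\tau^2(A\sigma^2+\hat b_n^2).$$
By (A.6), $\sigma^2\ge\tau^2/A$ with probability tending to one. Hence $\hat b_n=O_p(\hat\sigma_n)$, and (i) applies.

(iii). By Lemma 2, $S$ is the span of $\mathcal F-\mathcal F$, and $\lambda|v|^2=O(n^{-3/4})$ for each fixed $v\in S$. So $t_1^2\to\sup_v\kappa(v)^2/I(v)=P\psi^2$. By (A.6),
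$$P\{\ell(u_1)-\psi\}^2+\lambda|u_1|^2=[u_1]_1^2-2\kappa(u_1)+P\psi^2=o_p(1).$$
It follows that $\hat b_n=o_p(n^{-1/2})$ and $\mathbb P_1\ell(u_1)=\mathbb P_1\psi+o_p(n^{-1/2})$. Since $P\psi=0$ and $N/n\to1$, we may replace $\mathbb P_1\psi$ by the full sample average. Lemma 5 completes the proof. □

**Proof of Theorem 2.** We combine the missing outcome example of [18, 19] with moment matching, as used in [28] for discrete covariates. One further observed set transfers the difficulty to the density at $x_0$.

Fix an integer $k>4\beta/(d\delta)$, and let $M=\lceil n^{1+2/k}\rceil$. Choose disjoint closed cubes $D_0,D_1\subset(0,1)^d$, with $D_0$ centered at $x_0$. Let $w$ be a smooth function supported in $D_0$, with $\int w=0$ and $w=1$ near $x_0$.

Place $2M$ disjoint congruent cubes of side comparable to $M^{-1/d}$ in $D_1$. Let $A_j,A_j'$, $j\le M$, be the concentric cubes of half the side. Each has volume $q\le1/M$, with $qM\asymp1$. Let $\varphi_j,\varphi_j'$ be translates of one rescaled smooth bump, supported in the larger cubes and equal to one on $A_j,A_j'$. Let $U$ be the cube centered at $x_0$ with volume $qM^{1-\beta/d}$, and put $E=U\cup\bigcup_jA_j$.

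*The mechanisms.* For $p=(p_1,\dots,p_M)$ with $p_j\in\{1/(k+1),2/(k+1),\dots,1\}$, draw a partition independently of $X$ as follows. With probability $1/2$ it is $\{E,E^c\}$. Otherwise, each block $A_j\cup A_j'$ is split into its two cubes with probability $p_j$ and is left whole with probability $1-p_j$, and the complement of all blocks is one cell. We observe only the cell containing $X$. These mechanisms form $\mathcal Q_n$.

*Known mechanism.* The statistic $2\{1_{[Y=E]}-\sum_j1_{[Y=A_j]}/p_j\}$ is bounded by $2(k+1)$ and has mean $\int_Uf$. Dividing its sample average by $\mu(U)$, and using equicontinuity of $\mathcal F_\beta$, gives
$$\max_{Q\in\mathcal Q_n}R_m(Q)=O(M^{2\beta/d}/m)+o(1)\to0 .$$

*Unknown mechanism.* Draw $l_1,\dots,l_M$ independently from $\{1,\dots,k+1\}$, with probabilities $\pi_k\binom{k+1}{l}$, where $\pi_k=1/(2^{k+1}-1)$. Put $p_j=l_j/(k+1)$ and $a_j=(-1)^{l_j-1}$. Differences of order $k+1$ annihilate polynomials of degree at most $k$, so
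$$\mathbb Ea_j=\pi_k,\qquad\mathbb E(a_jp_j^i)=0\quad(1\le i\le k). \tag{A.7}$$
For $s=\pm1$ and $\bar a=M^{-1}\sum_ja_j$, let
$$f_s=1+sc_2\Big\{M^{-\beta/d}\sum_ja_j(\varphi_j-\varphi_j')-\bar aw\Big\}.$$
For a sufficiently small fixed $c_2>0$, these densities belong to $\mathcal F_\beta$.

For large $n$, $f_s-1$ integrates to zero over $E$ and over each block. Label each observation by its block, or by its cell if that cell is not contained in a block. The law of the labels then depends on neither $s$ nor $p$.

Within block $j$, the outcomes $A_j$, $A_j'$ and $A_j\cup A_j'$ have conditional probabilities
$$p_j(1+s\epsilon a_j)/2,\qquad p_j(1-s\epsilon a_j)/2,\qquad1-p_j,$$
where $\epsilon=c_2M^{-\beta/d}$. Suppose the block contains $N_j\le k$ observations. Since $a_j^2=1$, a sequence with $i$ split outcomes has probability
$$p_j^i(1-p_j)^{N_j-i}(y+y'sa_j).$$
Here $y,y'$ do not depend on $s$ or $l_j$, and $y'=0$ when $i=0$. By (A.7), the average of this probability does not depend on $s$.

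Given the labels, the mixture over $(l_j)$ factors over the blocks. The total variation distance between the two mixtures is thus at most
$$\Pr(\max_jN_j>k)\le M(nq)^{k+1}\le n^{k+1}/M^k\le1/n .$$
Finally, $f_s(x_0)=1-sc_2\bar a$, and $\bar a\to\pi_k$ in $L^2$. By the two-point bound, the Bayes risk of every estimator is at least $c_2^2\pi_k^2-o(1)$. □

**Proof of Corollary 1.** By Remark 2 (2), it suffices to compute $\omega_n$. Constants may now depend on $Q$ and $x_0$.

Let $k_h(x)=h^{-d}k((x-x_0)/h)$, where $k$ is smooth, compactly supported and of integral one, with vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Let $v_h(x)=\prod_i\varphi((x_i-x_{0i})/h)$, where $\varphi$ is smooth and compactly supported, $\int\varphi=0$ and $\varphi(0)=1$. Suppose that, for small $h$ and all $v\in\mathcal F-\mathcal F$,
$$W(h)\Big(\int k_hv\Big)^2\le C\,QL(v)^2,\qquad QL(v_h)^2\le CW(h). \tag{A.8}$$
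We have $|v(x_0)-\int k_hv|\le Ch^\beta$ and $1+ch^\beta v_h\in\mathcal F$. So $\omega_n\asymp h^\beta$ when $nh^{2\beta}W(h)\asymp1$. It remains to verify (A.8). Write $V(x)=\int_{[0,x]}v$.

(a). Take $W(h)=h^{3d}$. We have $QL(v)^2\ge\mathbb EV(T)^2$ and $\int k_hv=\pm\int V\,\partial_1\cdots\partial_dk_h$. Cauchy–Schwarz gives the first bound. Each orthant integral of $v_h$ is $O(h^d)$, and vanishes unless $T$ is within $Ch$ of $x_0$. This gives the second.

(b). Take $W(h)=h^3\log(1/h)$. Here $QL(v)^2$ is comparable to
$$\iint_{x<y}\Big[\frac{V(x)^2}{x}+\frac{\{V(y)-V(x)\}^2}{y-x}+\frac{V(y)^2}{1-y}\Big]dx\,dy .$$
Since $\int k_h'=0$, for every $y$,
$$\Big(\int k_hv\Big)^2\le Ch^{-3}\int_{|x-x_0|\le Ch}\{V(y)-V(x)\}^2dx .$$
Divide by $y-x_0$ and integrate over $x_0+2Ch<y<1$ to get the first bound. For $v=v_h$, the function $V$ is supported within $Ch$ of $x_0$, and $|V(y)-V(x)|\le C\min(h,y-x)$. This gives the second.

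(c). Take $W(h)=h^d$. The exact observations give $QL(v)^2\ge c\int_Ov^2$ for a neighborhood $O$ of $x_0$, so Cauchy–Schwarz gives the first bound. Jensen's inequality gives $QL(v_h)^2\le\int v_h^2\le Ch^d$. □
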